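# A Short Proof of the Mean Square Error Expansion for the Fuzzy Set Regression Estimator

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Fajardo's expansion of the pointwise mean square error of the fuzzy set regression estimator, for independent and identically distributed pairs. Given which observations are retained, the estimator is an ordinary sample mean, and a single binomial identity averages its conditional error. The thinning function is even and compactly supported, the response is square integrable, and the bandwidth satisfies $b_n\to0$ and $nb_n\to\infty$. At the point of estimation, the density is positive, the density and the regression function are twice differentiable, and the conditional second moment is continuous. These assumptions are weaker than the original ones, and the conclusion is the same.

## 1. Introduction

A regression estimator of Nadaraya-Watson type is a quotient of two random sums, and the random denominator is the main obstacle to computing its mean square error. In fuzzy set estimation, which goes back to the density estimator of Falk and Liese [1], the kernel weights are replaced by random decisions to retain or discard each observation. For the resulting regression estimator, Fajardo [2, Theorem 3.1] gave the expansion of the mean square error with explicit bias and variance constants. He later studied a boundary version in [3].

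The proof in [2] expands the expectation of the quotient and estimates two correction terms. It then computes two variances and a covariance, using moment expansions from earlier papers, and inserts them into a formula for the variance of a ratio, [2, (5.25)]. That formula is a first-order approximation, and its remainder is not estimated there.

The same type of estimator appears in the study of random graphs as the graphical Nadaraya-Watson estimator; see Gjorgjevski [4] and Gjorgjevski et al. [5]. For a model with additive noise, [4] obtains exact expressions for the mean and for a centered second moment through a decoupling lemma and an orthogonality computation. Bernstein's inequality then gives a variance bound of the correct order.

In this paper we prove Fajardo's theorem by computing the mean square error directly. Only the mean and the variance of one retained response are needed. There is no expansion of a random quotient, no covariance computation, no decoupling, and no exponential inequality. The tools are Taylor's formula, Chebyshev's inequality, and bounded convergence.

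The ideas used are classical. Conditioning a mean on its random sample size is standard in survey sampling (see Stephan [6], and [7, Section 3.5] for a recent use with missing data). It also underlies the risk bounds for partitioning estimates in Györfi et al. [8, Chapter 4]. Passing from $n$ to $n+1$ Bernoulli trials is the usual way to compute $\mathbb E[1/(1+\tau)]$ for a binomial variable $\tau$; see [8, Lemma 4.1]. Our centering is the one used in [4, 5], and for additive noise the exact formula (5.5) below can also be derived from the identities in [4]. Our contribution is to combine these devices into a short proof of the full expansion, in which one limit handles both the random denominator and the event that nothing is retained.

Section 2 defines the estimator and lists the assumptions. Section 3 states the theorem. Section 4 evaluates its constants in an example, which shows that a separate claim of [2] about kernel estimators needs correction. The proof is in Section 5.

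## 2. The Fuzzy Set Estimator and Its Assumptions

Let $(X,Y)$ be a pair of real random variables, where $X$ has density $f$ and $\mathbb E[Y^2]<\infty$. Write

$$
r(t)=\mathbb E[Y\mid X=t],\qquad s(t)=\mathbb E[Y^2\mid X=t],\qquad g(t)=r(t)f(t). \tag{2.1}
$$

The function $s$ is called $\phi$ in [2]. A *thinning function* is a measurable function $\varphi:\mathbb R\to[0,1]$ with $0<\int\varphi(u)\,du<\infty$. Its values are probabilities of retention, as in [2, (2.4)]. For bandwidths $b_n>0$, put

$$
a_n=b_n\int\varphi(u)\,du,\qquad \psi=\frac{\varphi}{\int\varphi(u)\,du}. \tag{2.2}
$$

**Definition 2.1.** Let $V$ be uniform on $[0,1]$ and independent of $(X,Y)$, and let $(X_i,Y_i,V_i)$, $1\le i\le n$, be independent copies of $(X,Y,V)$. For a fixed $x\in\mathbb R$, set

$$
U_i=\mathbf 1\left\{V_i\le\varphi\left(\frac{X_i-x}{b_n}\right)\right\},\qquad \tau_n=\sum_{i=1}^nU_i. \tag{2.3}
$$

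We call observation $i$ *retained* if $U_i=1$. The fuzzy set estimator of $r(x)$ is

$$
\widehat r_n(x)=
\begin{cases}
\dfrac1{\tau_n}\displaystyle\sum_{i=1}^nY_iU_i&\text{if }\tau_n\ge1,\\[2mm]
0&\text{if }\tau_n=0.
\end{cases} \tag{2.4}
$$

We use four assumptions.

(H1) The functions $f$ and $r$ are twice differentiable at $x$, and $f(x)>0$.

(H2) The function $s$ is continuous at $x$.

(H3) As $n\to\infty$, $b_n\to0$ and $nb_n\to\infty$.

(H4) The function $\varphi$ is even and vanishes outside some interval $[-B,B]$.

**Remark 2.2.** These assumptions follow from conditions (C1)–(C6) of [2]. Those conditions ask that:

- $f$, $r$, and $s$ be twice continuously differentiable near $x$, with $f(x)>0$;
- $b_n\to0$ and $nb_n/\log n\to\infty$;
- $\varphi$ satisfy (H4) and be continuous and positive at $0$;
- $Y$ be bounded, which gives $\mathbb E[Y^2]<\infty$.

## 3. The Mean Square Error

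By Remark 2.2, the following result contains Theorem 3.1 of [2], with the same constants and the same remainder.

**Theorem 3.1.** *Let $\mathbb E[Y^2]<\infty$, let $\varphi$ be a thinning function, and assume (H1)–(H4). Then, as $n\to\infty$,*

$$
\mathbb E\left[(\widehat r_n(x)-r(x))^2\right]
=\frac{V_F(x)}{nb_n}+b_n^4B_F^2(x)+o\left(a_n^4+\frac1{na_n}\right), \tag{3.1}
$$

*where*

$$
V_F(x)=\frac{s(x)-r^2(x)}{f(x)\int\varphi(u)\,du},\qquad
B_F(x)=\frac{g''(x)-r(x)f''(x)}{2f(x)}\int u^2\psi(u)\,du. \tag{3.2}
$$

In [2], the bandwidth is chosen by integrating the two leading terms of (3.1) in $x$. Suppose that $\int V_F$ and $\int B_F^2$ are finite and positive. Differentiation in $b$ shows that $(nb)^{-1}\int V_F+b^4\int B_F^2$ has minimum value $n^{-4/5}C_\varphi$, attained at $b_n^*$, where

$$
b_n^*=\left[\frac{\int V_F}{4n\int B_F^2}\right]^{1/5},\qquad
C_\varphi=\frac54\left[\int V_F\right]^{4/5}\left[4\int B_F^2\right]^{1/5}. \tag{3.3}
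$$

## 4. An Example

This section is not used in the proof. For the Nadaraya-Watson estimator with kernel $K$, the corresponding constant $C_K$ is given in [2, (3.15)]. It is obtained from (3.2) and (3.3) by replacing $1/\int\varphi$ with $\int K^2$, and $\psi$ with $K$.

Take $K=\psi$. The two bias constants then agree, and $\int K^2=\int\varphi^2/(\int\varphi)^2$. Since $0\le\varphi\le1$,

$$
\frac{C_\varphi}{C_K}=\left[\frac{\int\varphi(u)\,du}{\int\varphi^2(u)\,du}\right]^{4/5}\ge1. \tag{4.1}
$$

The thinning function proposed in [2, (3.29)] is $\varphi(u)=\max\{1-(16u/25)^2,0\}$. It has $\int\varphi=25/12$ and $\int\varphi^2=5/3$, and $\psi$ is a rescaled Epanechnikov kernel. The ratio (4.1) is therefore $(5/4)^{4/5}\approx1.195$.

Thus the further assertion [2, (3.30)], that $C_\varphi\le C_K$ for every kernel, is false. That assertion is not part of Theorem 3.1 of [2], which holds in full.

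## 5. Proof of Theorem 3.1

*Proof.* Let $U=\mathbf 1\{V\le\varphi((X-x)/b_n)\}$ and $p_n=\mathbb P(U=1)$.

*Step 1: one retained observation.* Let $W$ be any of the variables $1$, $Y^2$, $Y-r(x)$, and let $h(t)=\mathbb E[W\mid X=t]$. Integrating out $V$, conditioning on $X$, and substituting $t=x+b_nu$ gives

$$
\frac{\mathbb E[WU]}{a_n}=\int_{-B}^{B}\psi(u)\,(hf)(x+b_nu)\,du. \tag{5.1}
$$

For $W=1$ and $W=Y^2$, the function $hf$ is continuous at $x$. Hence

$$
\frac{p_n}{a_n}\longrightarrow f(x)>0,\qquad
\mathbb E[Y^2\mid U=1]=\frac{\mathbb E[Y^2U]}{p_n}\longrightarrow s(x). \tag{5.2}
$$

Here and below, $n$ is large enough that $0<p_n<1$.

For $W=Y-r(x)$, the function $hf$ is $G=g-r(x)f$, which vanishes at $x$. By Taylor's formula,

$$
G(x+b_nu)=G'(x)b_nu+\tfrac12G''(x)b_n^2u^2+o(b_n^2)
$$

uniformly for $|u|\le B$. The linear term contributes nothing to (5.1), because $\psi$ is even. Dividing (5.1) by $p_n/a_n$ and using (5.2), we obtain

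$$
\begin{aligned}
\mu_n&:=\mathbb E[Y-r(x)\mid U=1]=b_n^2B_F(x)+o(b_n^2),\\
\sigma_n^2&:=\operatorname{Var}[Y\mid U=1]=\mathbb E[Y^2\mid U=1]-(r(x)+\mu_n)^2\longrightarrow s(x)-r^2(x).
\end{aligned} \tag{5.3}
$$

*Step 2: the conditional error.* The pairs $(Y_i,U_i)$ are independent, and fixing the values of $U_1,\dots,U_n$ imposes a separate condition on each pair. Given $U_1,\dots,U_n$, the retained responses are therefore independent, each with the law of $Y$ given $U=1$. When $\tau_n\ge1$, the estimator is their sample mean. Consequently,

$$
\mathbb E\left[(\widehat r_n(x)-r(x))^2\mid U_1,\dots,U_n\right]=
\begin{cases}
\mu_n^2+\sigma_n^2/\tau_n&\text{if }\tau_n\ge1,\\
r^2(x)&\text{if }\tau_n=0.
\end{cases} \tag{5.4}
$$

*Step 3: averaging over $\tau_n$.* The variable $\tau_n$ is binomial $\mathcal B(n,p_n)$. Let $T_n$ be binomial $\mathcal B(n+1,p_n)$, with mean $\lambda_n=(n+1)p_n$. The identity $(n+1)\binom nk=(k+1)\binom{n+1}{k+1}$ gives

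$$
\lambda_n\,\mathbb P(\tau_n=k)=(k+1)\,\mathbb P(T_n=k+1),\qquad 0\le k\le n.
$$

Write $R_n$ for the left side of (3.1). Subtract $\mu_n^2$ from (5.4), take expectations, and multiply by $\lambda_n$. The result is

$$
\lambda_n(R_n-\mu_n^2)=\left(r^2(x)-\mu_n^2\right)\mathbb P(T_n=1)
+\sigma_n^2\,\mathbb E\left[\frac{T_n}{T_n-1}\mathbf 1\{T_n\ge2\}\right], \tag{5.5}
$$

where the variable inside the expectation is $0$ when $T_n\le1$.

By (5.2) and (H3), $\lambda_n\sim na_nf(x)\to\infty$. Chebyshev's inequality gives $\mathbb P(T_n\le\lambda_n/2)\le4/\lambda_n$, so $T_n\to\infty$ in probability. The first term on the right of (5.5) thus tends to $0$. The variable inside the expectation lies in $[0,2]$ and tends to $1$ in probability, so the expectation tends to $1$. With (5.3), this yields

$$
R_n=\mu_n^2+\frac{s(x)-r^2(x)+o(1)}{\lambda_n}
=b_n^4B_F^2(x)+o(b_n^4)+\frac{s(x)-r^2(x)}{na_nf(x)}+o\left(\frac1{na_n}\right).
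$$

Since $a_n=b_n\int\varphi(u)\,du$, this is (3.1). $\square$
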